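# A Short Proof of the Stability of Optimal Joint Actions in Learning Based on Coordination Degree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Cooperative multi-agent reinforcement learning based on the coordination degree (CMARL-CD) is an algorithm for independent learners due to Cui and Zhang. Their main theorem concerns its continuous-time model in a finite cooperative repeated game. It states that the optimal joint actions are asymptotically stable critical points, provided that no two of them share a component action. We give a short proof from one observation: if an optimal joint action is played more than half of the time, each of its components gains on every competing action, whatever happens in the other plays. The proof does not evaluate the expected updates, discard actions, change variables, or linearize. It also shows that the condition on component actions is unnecessary, and it gives an explicit region of attraction with an exponential rate.

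**INDEX TERMS** Multi-agent reinforcement learning, independent learner, repeated game, asymptotic stability.

## I. INTRODUCTION

In a fully cooperative game, several agents try to maximize one common reward. An independent learner keeps statistics only on its own actions, and so avoids a table over all joint actions. However, its environment changes as the other agents learn. It is therefore a basic question whether agents that are close to an optimal joint action stay close and converge to it.

Cui and Zhang [1] answered this question for the continuous-time model of their CMARL-CD algorithm. Their Theorem 1 covers games with $n\ge2$ agents and $m\ge2$ optimal joint actions whose component actions are *unique*, meaning that any two optimal joint actions differ in the action of every agent. Their proof expands the expected update into four kinds of terms, removes the actions that belong to no optimal joint action, and computes the resulting polynomial system. It then eliminates one variable per agent and examines the eigenvalues of a Jacobian of order $(m-1)n$.

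We replace these computations by one inequality, which is read directly from the update rule. The argument uses only elementary calculus and applies to the same model in every finite cooperative game. It works on the whole strategy space, so the actions removed in [1] need no separate treatment. As in [1], the theorem concerns the continuous-time model and not the random iteration with a fixed learning rate.

Section II discusses earlier work, and Section III fixes the terminology. Section IV states the model, gives the proof, and examines games with unique and with shared component actions. Section V concludes.

## II. RELATED WORK

Two lines of work are relevant. The first studies independent learners that respond to the maximal reward. FMRQ [2] uses the frequency of that reward, whereas LA-OCA [3] and CMARL-CD [1] use an indicator of it. The linearization in [1] is the only earlier proof of the CMARL-CD theorem that we know. Jacobian calculations are also used for other learning models, such as the actor-critic dynamics in [4].

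The second line studies strict Nash equilibria. Boltzmann action selection turns the dynamics of scores into the replicator equation of Taylor and Jonker [5]; see Rustichini [6] and Mertikopoulos and Sandholm [7, Example 3.1]. Equation (4) below is this standard identity. The stability of strict equilibria under such dynamics is well known [7]–[9]. The closest argument to ours is that of Cohen, Héliou, and Mertikopoulos [10, Theorem 2] for exponential weights. They obtain a payoff gap by continuity, show that score differences grow, and translate between neighborhoods of scores and of strategies. The probability of playing a given strict equilibrium is tracked by D'Andrea, Gensbittel, and Renault [11].

The principle that an action with a persistent advantage takes over belongs to this second line. Our contribution is to obtain that advantage for CMARL-CD from a majority count, which needs no knowledge of the rest of the game. In particular, the optimal joint action need not be a strict equilibrium of the game. None of the cited stability theorems is used below.

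## III. PRELIMINARIES OF REPEATED GAMES AND STABILITY

### A. REPEATED GAMES

Agent $i\in\{1,\dots,n\}$ has a finite action set $A_i=\{1,\dots,|A_i|\}$. In each play, the agents choose a joint action $a=(a_1,\dots,a_n)$ and all receive the reward $r(a)$. A joint action is *optimal* if it maximizes $r$.

The agents choose independently, and agent $i$ selects action $j$ with probability $p^i_j$. The joint strategy $P=(p^i_j)$ lies in the product $\mathcal P$ of the agents' probability simplices. We write $E_P$ for expectation under $P$, and we identify a joint action with the pure joint strategy that always plays it.

### B. STABILITY

We use the norm $\|P\|=\sum_{i,j}|p^i_j|$. A *critical point* $P^*$ of a differential equation on $\mathcal P$ is a zero of its right-hand side. It is *asymptotically stable* if two conditions hold. First, for each $\varepsilon>0$, all solutions starting sufficiently near $P^*$ remain within $\varepsilon$ of it. Second, all solutions starting in some neighborhood of $P^*$ converge to it.

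## IV. STABILITY OF LEARNING BASED ON COORDINATION DEGREE

### A. FORMULATION OF THE MODEL

We recall the definitions of [1]. Agent $i$ keeps a coordination degree $c^i_j$ for each action $j$. After a play, it sets $I_i=1$ if the reward is at least its record, the largest reward it has seen, and $I_i=0$ otherwise. With learning rate $\delta$, it then adds $\delta\,\Delta c^i_j$ to $c^i_j$, where

$$
\Delta c^i_j=\begin{cases} I_i & \text{if } a_i=j,\\ -I_i & \text{if } a_i\ne j.\end{cases}\tag{1}
$$

Its strategy is the Boltzmann distribution at a fixed temperature $T>0$:

$$
p^i_j=\frac{e^{c^i_j/T}}{\sum_h e^{c^i_h/T}}.\tag{2}
$$

The continuous-time model [1, Eq. (7)] replaces the increments by their means:

$$
\frac{dc^i_j}{dt}=f^i_j(P):=E_P[\Delta c^i_j].\tag{3}
$$

As in [1, Eq. (8)], the record is taken to be the optimal reward, so $I_i=1$ exactly when the joint action is optimal.

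By (2) and (3), the derivative of $\log p^i_j$ is $(f^i_j-\sum_h p^i_hf^i_h)/T$. The strategies therefore obey

$$
\frac{dp^i_j}{dt}=\frac1T\,p^i_j\sum_{h\ne j}p^i_h\,(f^i_j-f^i_h).\tag{4}
$$

The right-hand side is a polynomial in $P$, so (4) is also defined on the boundary of $\mathcal P$, where the pure strategies lie. It has the factor $p^i_j$ and sums to zero over $j$. Hence solutions remain in the compact set $\mathcal P$ and exist for all $t\ge0$.

### B. ANALYSIS OF THE MODEL IN REPEATED GAMES

***Theorem 1:*** In any finite cooperative repeated game, every optimal joint action $P^*$ is an asymptotically stable critical point of the CMARL-CD model (4). More precisely, if $P(0)$ plays this joint action with probability $x_0>1/2$, then for all $t\ge 0$,

$$
\|P(t)-P^*\|\le e^{-\lambda t}\,\|P(0)-P^*\|,\qquad \lambda=\frac2T\,x_0(2x_0-1)>0.\tag{5}
$$

*Proof:* At a pure joint strategy, $p^i_jp^i_h=0$ whenever $h\neq j$, so $P^*$ is a critical point of (4). Number the actions so that the given optimal joint action is $(1,\dots,1)$, and let $x=\prod_i p^i_1$ be the probability of playing it.

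Fix an agent $i$ and an action $h\ne1$. By (1), the difference $\Delta c^i_1-\Delta c^i_h$ equals $2$ when $(1,\dots,1)$ is played, and it is at least $-2$ in every other play. Hence

$$
f^i_1-f^i_h\ \ge\ 2x-2(1-x)=2(2x-1).\tag{6}
$$

Substituting this into (4) gives

$$
\frac{dp^i_1}{dt}\ \ge\ \frac2T\,(2x-1)\,p^i_1\,(1-p^i_1).\tag{7}
$$

While $x>1/2$, every $p^i_1$ is therefore nondecreasing, and so is their product $x$. Starting from $x_0>1/2$, there can thus be no first time at which $x=1/2$. Consequently $p^i_1\ge x\ge x_0$ for all $t\ge0$, and (7) yields

$$
\frac{d}{dt}(1-p^i_1)\le-\lambda\,(1-p^i_1).
$$

So $e^{\lambda t}(1-p^i_1)$ is nonincreasing. Since $\|P-P^*\|=2\sum_i(1-p^i_1)$, this proves (5). The set $\{x>1/2\}$ is a neighborhood of $P^*$ in $\mathcal P$, so (5) gives both conditions of asymptotic stability. ∎

Theorem 1 contains Theorem 1 of [1] as the case of unique component actions. The rest of this section is supplementary.

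*Remark 1:* The proof uses only that $I_i=1$ at the given optimal joint action and that $I_i\in\{0,1\}$ elsewhere. It therefore applies unchanged if the records are fixed at any values not exceeding the optimal reward.

*Remark 2:* The decay rate corresponding to the eigenvalue $-2/T$ in [1] also follows. Along a solution with $x_0>1/2$, the coefficient in (7) satisfies

$$
(2x-1)\,p^i_1\ge(2x-1)\,x\ge1-3(1-x).
$$

By (5), the quantity $1-x\le\sum_i(1-p^i_1)$ has a finite integral over $[0,\infty)$. Integrating (7) therefore gives $\|P(t)-P^*\|=O(e^{-2t/T})$.

### C. CASE STUDIES IN REPEATED GAMES

We consider the two cases simulated in [1, Sec. IV-C]. Let $q^i_j$ be the probability that the joint action is optimal and $a_i=j$. By (1), we have $f^i_j=2q^i_j-\sum_hq^i_h$, and so

$$
f^i_j-f^i_h=2\,(q^i_j-q^i_h).\tag{8}
$$

*Case 1: Unique component actions.* Number the actions so that the $m\ge2$ optimal joint actions are $(j,\dots,j)$ for $j=1,\dots,m$, and put $x_j=\prod_ip^i_j$. Then $q^i_j=x_j$ for $j\le m$, and $q^i_j=0$ for $j>m$. On the invariant face of $\mathcal P$ where all actions $j>m$ have probability zero, (4) reads

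$$
\frac{dp^i_j}{dt}=\frac2T\,p^i_j\Big[x_j(1-p^i_j)-\sum_{h\le m,\ h\ne j}p^i_hx_h\Big].
$$

This is exactly the reduced system [1, Eq. (9)], so Theorem 1 applies to that system as well. Although uniqueness is not needed for stability, it lets us identify the whole region of attraction.

***Proposition 1:*** In Case 1, a solution of (4) converges to $(1,\dots,1)$ if and only if $x_1(0)>x_j(0)$ for $j=2,\dots,m$.

*Proof:* By (4), zero probabilities stay zero and positive ones stay positive. Both conditions thus fail if $x_1(0)=0$, so assume $x_1(0)>0$. By (4) and (8), for $2\le j\le m$,

$$
\frac{d}{dt}\frac{p^i_j}{p^i_1}=\frac2T\,(x_j-x_1)\,\frac{p^i_j}{p^i_1}.
$$

The product of these ratios over $i$ is $z_j=x_j/x_1$, which satisfies

$$
\frac{dz_j}{dt}=\frac{2n}{T}\,x_1z_j\,(z_j-1).
$$

Hence the sign of $z_j-1$ never changes. If some $z_j(0)\ge1$, then $x_1\le x_j$ at all times. So $x_1\le1/2$, and convergence fails.

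Otherwise, every $z_j$ is nonincreasing and stays at most $\rho=\max_{2\le j\le m} z_j(0)<1$. By (8), $f^i_1-f^i_h\ge2(1-\rho)x_1$ for all $h\ne1$. Using this in place of (6), we find that every $p^i_1$ is nondecreasing and that $1-p^i_1$ decays exponentially at rate at least $2(1-\rho)x_1(0)^2/T$. ∎

*Case 2: Shared component actions.* Theorem 1 covers this case, for which [1] gives simulations only. Here the threshold $1/2$ cannot be lowered in general. Take two agents with two actions each, and let the reward be $1$ if $a_2=1$ and $0$ otherwise. The optimal joint actions are $(1,1)$ and $(2,1)$. By (8),

$$
f^1_1-f^1_2=2\,p^2_1\,(p^1_1-p^1_2).
$$

If agent 1 starts with the strategy $(1/2,1/2)$, it therefore keeps that strategy forever. The solution does not converge to $(1,1)$, although the initial probability $p^2_1(0)/2$ of that joint action can be any number in $[0,1/2]$.

## V. CONCLUSION

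In the continuous-time CMARL-CD model, the stability of optimal joint actions follows from the majority bound (6). The bound replaces the explicit vector field and the Jacobian analysis of [1], removes the uniqueness assumption, and gives exponential convergence whenever an optimal joint action has initial probability above one half. The version of CMARL-CD for stochastic games is not treated here.
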